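# SHARP MONOTONICITY THEOREMS FOR THE LAGRANGIAN FUNCTION IN PARAMETRIC INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamala and Halická proved that the Lagrangian function $L$ is monotone along the trajectories of power barrier and quasibarrier functions. We extend their theorem to every transformation function in their class whose derivative has elasticity bounded in absolute value, with exact bounds $\alpha\le\beta$. For every convex program with objective $f$, the function $L-\frac14(\sqrt\beta-\sqrt\alpha)^2f$ is monotone along the trajectory. The constant is optimal for each single transformation function, already for linear programs on polygons without redundant constraints. Hence only the powers and the logarithm always make $L$ monotone, and an open question of Hamala and Halická has a negative answer. A system of linear inequalities with full column rank and an interior point gives monotonicity for all linear objectives and all transformation functions exactly when all its basic solutions are feasible. A sharp inequality is also proved for nonseparable transformation functions along differentiable trajectories.

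*Key words and phrases.* Convex programming, Lagrangian function, barrier function, quasibarrier function, dual bound, basic solution.

## 1. Introduction

A parametric interior point method produces a feasible point together with a lower bound for the optimal value, namely a value of the Lagrangian function. The objective value never gets worse when the parameter is reduced, but the lower bound may. Hamala and Halická [8] showed that this cannot happen for transformation functions of power type, and that it does happen for one other function. In this paper we find, for every transformation function of their class, exactly how much the lower bound can lose per unit of progress in the objective.

We work with the problem

$$\text{Min}\,\{f(x)\mid g_i(x)\ge0\quad(i=1,\dots,m)\}.\tag{1}$$

As in [8], the following are standing assumptions. The functions $f,-g_i$ are convex and $C^1$ on $\mathbb R^n$. The set $K^0=\{x\mid g(x)>0\}$ is nonempty, where $g=(g_1,\dots,g_m)^\top$. The optimal set is nonempty and bounded. We denote the optimal value by $f^*$.

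Call $\Pi$ **admissible** if it is an increasing homeomorphism of $(0,\infty)$ onto itself, and define $\Gamma$ by $\Gamma'=-1/\Pi$. These $\Gamma$ are precisely the transformation functions of [8]. For $r>0$ let $x(r)$ minimize

$$T(x,r)=f(x)+r\sum_{i=1}^m\Gamma[g_i(x)]$$

on $K^0$. With the Lagrangian function $L(x,u)=f(x)-u^\top g(x)$, put

$$u_i(r)=\frac r{\Pi[g_i(x(r))]},\qquad F(r)=f(x(r)),\qquad L(r)=L[x(r),u(r)].\tag{2}$$

Since $\Gamma$ is decreasing and strictly convex, all minimizers of $T(\cdot,r)$ give the same vector $g$, and hence the same value of $f$. So (2) does not depend on the choice of $x(r)$. We recall some classical facts (see [5, 7] and [8, Sections 1, 2]).

**Proposition 1.** *A minimizer $x(r)$ exists for every $r>0$. The function $F$ is nondecreasing, $L(r)\le f^*\le F(r)$, and both bounds tend to $f^*$ as $r\to0_+$.*

## 2. Problem Formulation and Review of Results

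A function of $r$ will be called **monotone** if it is nonincreasing in $r$. Thus a monotone lower bound never gets worse as $r$ is reduced. Our question is: **For which $\Pi$ and which constraints is $L(r)$ monotone, and what takes the place of monotonicity in the other cases?**

For $\Pi(\xi)=\xi$, the logarithmic barrier, monotonicity is due to Megiddo [9] in linear programming and to den Hertog, Roos and Terlaky [2] in convex programming. The latter authors treated inverse barriers for linear programming in [3]. Their note [4], which we have not been able to consult, concerns the same question. Dual transformation functions were studied in [6].

The closest work, and the strongest known to us, is [8]. Its main theorem gives monotonicity for $\Pi(\xi)=\xi^h$, $h>0$, when the data are $C^2$ and $\nabla^2T$ is nonsingular. It also gives a counterexample for $\Pi(\xi)=e^\xi-1$ which uses a redundant constraint, and it asks whether the absence of redundant constraints ensures monotonicity. Finally, it proves monotonicity for all admissible $\Pi\in C^1$ with $\Pi'>0$ for linear programs on simplices and parallelepipeds, and announces the same for products of simplices.

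To an admissible $\Pi$ we attach the numbers

$$\alpha=\inf_{\xi\ne\eta}\frac{\ln\Pi(\xi)-\ln\Pi(\eta)}{\ln\xi-\ln\eta},\qquad
\beta=\sup_{\xi\ne\eta}\frac{\ln\Pi(\xi)-\ln\Pi(\eta)}{\ln\xi-\ln\eta},\qquad
\theta=\frac{(\sqrt\beta-\sqrt\alpha)^2}{4}.\tag{3}$$

Here $0\le\alpha<\infty$ and $0<\beta\le\infty$. If $\Pi\in C^1$, then $\alpha$ and $\beta$ are the infimum and supremum of the elasticity $E(\xi)=\xi\Pi'(\xi)/\Pi(\xi)$. We have $\theta=0$ exactly when $\Pi$ is a constant multiple of a power.

**The first result** (Section 3) is that $L(r)-\theta F(r)$ is monotone for every problem (1) whenever $\beta<\infty$. It improves the main theorem of [8] in two ways:

a) That theorem is the case $\alpha=\beta$.

b) Second derivatives, nonsingularity and uniqueness of the trajectory are no longer needed.

**The second result** (Section 4) is that for each admissible $\Pi$ no smaller nonnegative constant works, even for linear programs on polygons without redundant constraints. The number of constraints depends on $\Pi$ and on the constant. This gives the converse of the main theorem of [8]. It also answers the open question negatively for every $\Pi$ that is not a multiple of a power.

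**The third result** (Section 5) concerns linear programs with a fixed system of constraints. We define a number $\nu$ depending only on the system and prove that $L$ is monotone if $\nu(\beta-\alpha)\le\alpha$. When $\Pi\in C^1$, $\Pi'>0$ and $\Pi(\xi)/\xi$ is unbounded, this condition is also necessary for monotonicity under all linear objectives and all scalings of the constraints. We also determine the systems which give monotonicity for all admissible $\Pi$.

**The fourth result** (Section 6) is a sharp inequality for nonseparable $C^2$ transformation functions along differentiable trajectories.

The constant in (3) has relatives in other fields. The number $(\sqrt\beta-\sqrt\alpha)^2$ is the bound of Shisha and Mond [12] for the difference between an arithmetic and a harmonic mean. The coefficient $\psi$ of Section 6 comes from the criterion of Mityushin and Polterovich [10] for monotonicity of demand functions; see also Quah [11]. Our proofs do not use these results.

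## 3. Monotonicity of $L(r)-\theta F(r)$ for General $\Pi$

The proof in [8] differentiates the trajectory. We compare two of its points directly. For $0<r_2<r_1$ we use the notation

$$s=g(x(r_1)),\quad t=g(x(r_2)),\quad u=u(r_1),\quad w=u(r_2),\quad \ell=\ln(r_1/r_2).\tag{4}$$

**Lemma 1.** *We have*

$$w^\top(s-t)\le F(r_1)-F(r_2)\le u^\top(s-t),\tag{5}$$

$$L(r_1)-L(r_2)\le-(u-w)^\top t.\tag{6}$$

*Proof.* The function $L(\cdot,u(r))$ is convex, and its gradient at $x(r)$ is $\nabla T(x(r),r)=0$. Hence

$$L(x(r_1),u)\le L(x(r_2),u),\qquad L(x(r_2),w)\le L(x(r_1),w).$$

These are the two inequalities in (5). The first of them also gives (6), because $L(x(r_2),u)=L(r_2)-(u-w)^\top t$. □

The main step is the following inequality, in which one multiplier $M$ serves all constraints at once.

**Lemma 2.** *Let $\beta<\infty$, $\ell>0$, and*

$$S=\{(a,b)\in\mathbb R^2\mid b+ha=\ell\ \text{ for some }h\in[\alpha,\beta]\}.$$

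*There is an $M\ge0$ such that for all $(a,b)\in S$*

$$M(e^a-1)(e^b-1)\le(e^b-1)+\theta(e^a-1).\tag{7}$$

*Proof.* For $ab\neq0$ put

$$Q(a,b)=\frac1{e^a-1}+\frac\theta{e^b-1}.$$

Let $M\ge0$ be the infimum of $Q$ over the nonempty set of points of $S$ with $a,b>0$. Then (7) holds at these points. Every point of $S$ has a positive coordinate, so (7) also holds when $ab=0$. When $ab<0$, (7) means $Q(a,b)\le M$. It therefore remains to prove

$$Q(a',b')\le Q(a,b)\quad\text{for }(a,b),(a',b')\in S\text{ with }a,b>0,\ a'b'<0.\tag{8}$$

Put $\lambda=(\sqrt\alpha+\sqrt\beta)^2/4$, so that $\lambda-\theta=\sqrt{\alpha\beta}$. At any point of $S$,

$$\ell(b+\theta a)-\lambda ab=b^2+(h-\sqrt{\alpha\beta})\,ab+h\theta a^2\ge0,$$

because the discriminant of this quadratic form is

$$(h-\sqrt{\alpha\beta})^2-4h\theta=(h-\alpha)(h-\beta)\le0.$$

Apply this to the two points in (8), and divide by $\ell ab>0$ and $\ell a'b'<0$ respectively. With $p,q,p',q'$ denoting the reciprocals of $a,b,a',b'$, we get

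$$p'+\theta q'\le\lambda/\ell\le p+\theta q.\tag{9}$$

Now let $C(p)=\frac12\coth\frac1{2p}$. This function is odd, and $1/(e^a-1)=C(1/a)-\frac12$. So (8) is equivalent to

$$C(p')+\theta C(q')\le C(p)+\theta C(q).\tag{10}$$

For $p>0$ we have $C(p)\ge p$ and $0<C'(p)=\left(2p\sinh\frac1{2p}\right)^{-2}\le1$.

If $p'>0>q'$, then (9) gives $p'\le p+\theta(q+|q'|)$. Hence

$$C(p')\le C(p)+\theta(q+|q'|)\le C(p)+\theta C(q)-\theta C(q').$$

If $q'>0>p'$ and $\theta>0$, then (9) gives $q'\le q+(p+|p'|)/\theta$. Hence

$$\theta C(q')\le\theta C(q)+p+|p'|\le\theta C(q)+C(p)-C(p').$$

If $q'>0>p'$ and $\theta=0$, then $C(p')<0<C(p)$. Thus (10) holds in every case. □

**Theorem 1.** *Let $\Pi$ be admissible with $\beta<\infty$. Then for every problem* (1) *and all $0<r_2<r_1$,*

$$L(r_1)-L(r_2)\le\frac{(\sqrt\beta-\sqrt\alpha)^2}{4}\,\bigl[F(r_1)-F(r_2)\bigr].\tag{11}$$

*That is, $L(r)-\theta F(r)$ is monotone.*

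*Proof.* By (2) and (3), the point $(a,b)=(\ln(s_i/t_i),\ln(u_i/w_i))$ lies in $S$ for each $i$. Multiply (7) at this point by $w_it_i$ and sum over $i$. This gives

$$M(u-w)^\top(s-t)\le(u-w)^\top t+\theta\,w^\top(s-t).$$

The left side is nonnegative by (5). Using (6) and then (5), we obtain

$$L(r_1)-L(r_2)\le-(u-w)^\top t\le\theta\,w^\top(s-t)\le\theta\,[F(r_1)-F(r_2)].\qquad\square$$

**Remark 1.** The proof is unchanged if each constraint has its own admissible function $\Pi_i$, provided all the quotients in (3) lie in one interval $[\alpha,\beta]$. In particular, it covers weighted barriers and powers whose exponent varies from one constraint to another.

## 4. Counterexamples for Every $\Pi$ Other Than a Power

We now show that the constant in (11) is optimal for each $\Pi$ separately. No differentiability of $\Pi$ is assumed.

**Lemma 3.** *Let $\alpha<h<\beta$. For every sufficiently small $a>0$ there is a $t>0$ with $\Pi(e^at)=e^{ha}\Pi(t)$.*

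*Proof.* The continuous function $\varphi(\tau)=\ln\Pi(e^\tau)$ has a chord of slope less than $h$, say over $[\tau_0,\tau_1]$. Put $k=\lfloor(\tau_1-\tau_0)/a\rfloor$. For small $a$, the chord over $[\tau_0,\tau_0+ka]$ also has slope less than $h$. So does the chord over one of its $k$ subintervals of length $a$. Thus $\varphi(\tau+a)-\varphi(\tau)-ha$ takes a negative value. In the same way it takes a positive value, so it has a zero. □

**Theorem 2.** *Let $\Pi$ be admissible and let $0\le\theta'<\theta\le\infty$. Then there is a linear program in two variables, with a bounded feasible set and no redundant constraint, such that*

$$L(r_1)-L(r_2)>\theta'\,[F(r_1)-F(r_2)]$$

*for some $0<r_2<r_1$.*

*Proof.* (i) *Choice of the data.* Take $\sqrt\alpha<p<q<\sqrt\beta$ with $(q-p)^2/4>\theta'$. For small $\varepsilon>0$, Lemma 3 with $h=p^2$ and $h=q^2$ gives positive numbers $s_j,t_j$ such that

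$$\frac{s_1}{t_1}=e^{2\varepsilon/p},\quad\frac{\Pi(s_1)}{\Pi(t_1)}=e^{2\varepsilon p},\qquad
\frac{s_2}{t_2}=e^{2\varepsilon/q},\quad\frac{\Pi(s_2)}{\Pi(t_2)}=e^{2\varepsilon q}.$$

Put $r_1=e^{\varepsilon(p+q)}$ and $r_2=1$. For $j=1,2$ put

$$u_j=\frac{r_1}{\Pi(s_j)},\quad w_j=\frac{r_2}{\Pi(t_j)},\quad d_j=s_j-t_j,\quad\omega_j=\frac1{d_j|u_j-w_j|}.$$

Then $u_1/w_1=e^{\varepsilon(q-p)}>1$ and $u_2/w_2=e^{-\varepsilon(q-p)}<1$. Therefore $\sum_j\omega_jd_j(u_j-w_j)=0$, and we may define

$$c=\sum_j\omega_jd_ju_j=\sum_j\omega_jd_jw_j=\frac1{e^{\varepsilon(q-p)}-1}+\frac1{1-e^{-\varepsilon(q-p)}},$$

$$D=\sum_j\omega_j(w_j-u_j)t_j=\frac1{e^{2\varepsilon/q}-1}-\frac1{e^{2\varepsilon/p}-1}.$$

As $\varepsilon\to0$, we have $\varepsilon c\to2/(q-p)$ and $\varepsilon D\to(q-p)/2$. Hence $D/c\to(q-p)^2/4$. Fix $\varepsilon$ so that $D>\theta'c$.

(ii) *The linear program.* Put $\tau_j=t_j/d_j$ and $R=2+\max(\tau_1,\tau_2)$. For a positive integer $N$, choose pairwise distinct numbers

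$$\tau_{jk}\in(\tau_j,\tau_j+1/N)\qquad(j=1,2;\ k=1,\dots,\lceil N\omega_j\rceil).$$

We minimize $2Ncx_1$ subject to

$$d_j\bigl(x_1\pm2\sqrt{\tau_{jk}}\,x_2+\tau_{jk}\bigr)\ge0\quad(\text{all }j,k\text{ and both signs}),\qquad R-x_1\ge0.\tag{12}$$

The feasible set is bounded, and the origin lies in $K^0$. At a point $(\sigma^2,\sigma)$ the expression in parentheses equals $(\sigma\pm\sqrt{\tau_{jk}})^2$. So each constraint of the first kind is the only active one at the feasible point $(\tau_{jk},\mp\sqrt{\tau_{jk}})$. The last constraint is the only active one at $(R,0)$. Thus no constraint is redundant.

(iii) *The limit $N\to\infty$.* The function $T$ is strictly convex and even in $x_2$. Hence $x(r)=(z_N(r),0)$, where $z_N(r)$ is the zero of the strictly increasing function

$$\frac1{2N}\frac{\partial T}{\partial x_1}((z,0),r)=c-\frac rN\sum_{j,k}\frac{d_j}{\Pi[d_j(z+\tau_{jk})]}+\frac r{2N\,\Pi(R-z)}.$$

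On the interval $-\min_j\tau_j<z<R$, which contains $[0,1]$, these functions converge pointwise to

$$c-r\sum_j\frac{\omega_jd_j}{\Pi(t_j+d_jz)}.$$

The limit is strictly increasing in $z$. It vanishes at $z=1$ for $r=r_1$ and at $z=0$ for $r=r_2$. Hence $z_N(r_1)\to1$ and $z_N(r_2)\to0$. By continuity of $\Pi$,

$$\frac{L(r_1)}{2N}\to c-\sum_j\omega_ju_js_j=-\sum_j\omega_ju_jt_j,\qquad
\frac{L(r_2)}{2N}\to-\sum_j\omega_jw_jt_j.$$

So $[L(r_1)-L(r_2)]/(2N)\to D$, while $[F(r_1)-F(r_2)]/(2N)\to c$. Since $D>\theta'c$, every sufficiently large $N$ gives the required program. □

**Corollary 1.** *For an admissible $\Pi$ the following are equivalent:*

*a) $L(r)$ is monotone for every problem* (1).

*b) $L(r)$ is monotone for every linear program in two variables with a bounded feasible set and no redundant constraint.*

*c) $\Pi(\xi)=\gamma\xi^h$ for some $\gamma,h>0$.*

*Proof.* Theorem 1 gives c) ⇒ a), and a) ⇒ b) is trivial. Theorem 2 with $\theta'=0$ gives b) ⇒ c). □

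**Corollary 2.** *Let $\Pi$ be admissible and $\kappa\ge1$. The lower bound $L[x(r),\kappa u(r)]$, which tends to $f^*$ as $r\to0_+$, is monotone for every problem* (1) *if and only if $\theta\le1-1/\kappa$. Such a $\kappa$ exists exactly when $\sqrt\beta-\sqrt\alpha<2$.*

*Proof.* We have $L[x(r),\kappa u(r)]=\kappa[L(r)-(1-1/\kappa)F(r)]\le L(r)$. Apply Proposition 1 and Theorems 1 and 2. □

For example, $\Gamma(\xi)=\ln(1+1/\xi)$ has $\Pi(\xi)=\xi+\xi^2$, $\alpha=1$ and $\beta=2$. Its Lagrangian need not be monotone, but it always becomes so when the multipliers are enlarged by the factor $1.045$. For $\Pi(\xi)=e^\xi-1$ we have $\beta=\infty$, and no factor suffices.

## 5. Monotonicity of $L(r)$ for a Fixed System of Linear Constraints

In this section $f(x)=c^\top x$ and $g(x)=Ax-b$, where $A$ has rows $a_i^\top$ and rank $n$, and $K^0\ne\emptyset$. An **objective** means a vector $c$ for which the optimal set is nonempty and bounded. Every $c=A^\top y$ with $y>0$ is an objective, since $g$, and hence $x$, is bounded on each feasible sublevel set. Along the trajectory,

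$$A^\top u(r)=c,\qquad L(r)=b^\top u(r).\tag{13}$$

If $B$ is a set of $n$ indices with linearly independent $a_i$, the **basic solution** $x_B$ is defined by $g_i(x_B)=0$ for $i\in B$.

Let $\mathcal I$ be the family of sets $I$ of $n+1$ indices with $\delta_I=\det[A_I,-b_I]\ne0$. For $I\in\mathcal I$ the functions $g_i$, $i\in I$, form a basis of the affine functions. So there are unique numbers $\mu_i^I$ with

$$\sum_{i\in I}\mu_i^Ig_i(x)\equiv1.\tag{14}$$

Define

$$\nu_I(x)=\sum_{i\in I,\ \mu_i^I<0}|\mu_i^I|\,g_i(x),\qquad\nu=\sup\{\nu_I(x)\mid I\in\mathcal I,\ x\in K^0\},$$

with $\nu=0$ if $\mathcal I$ is empty. Multiplying the constraints by positive numbers does not change $\nu$. If the feasible set is bounded, then $\nu<\infty$.

**Lemma 4.** *We have $\nu=0$ if and only if every basic solution is feasible.*

*Proof.* The equality $\nu=0$ means that all $\mu_i^I$ are nonnegative. Suppose $\mu_j^I<0$. Since $\sum_{i\in I}\mu_i^Ia_i=0$ and $A_I$ has rank $n$, the vectors $a_i$ with $i\in B=I\setminus\{j\}$ are independent. By (14), $g_j(x_B)=1/\mu_j^I<0$.

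Conversely, suppose $g_j(x_B)<0$. Then the $g_i$ with $i\in I=B\cup\{j\}$ are linearly independent. So $I\in\mathcal I$, and $\mu_j^I=1/g_j(x_B)<0$. □

The next lemma is a variant of the known determinantal expansion of weighted least squares solutions; see Ben-Tal and Teboulle [1].

**Lemma 5.** *Let $H=\operatorname{diag}(k_1,\dots,k_m)$ with all $k_i>0$. If $v=H(q-Ad)$ and $A^\top v=0$, where $q\in\mathbb R^m$ and $d\in\mathbb R^n$, then*

$$-b^\top v\,\det(A^\top HA)=\sum_{I\in\mathcal I}\delta_I^2\Bigl(\prod_{i\in I}k_i\Bigr)\sum_{i\in I}\mu_i^Iq_i.\tag{15}$$

*Proof.* We evaluate $\det([A,-b]^\top H[A,q])$ in two ways. Replacing $q$ by $q-Ad$ leaves the determinant unchanged and turns the last column into $(0,\dots,0,-b^\top v)^\top$. This gives the left side.

By the Cauchy–Binet formula, the determinant also equals $\sum_{I\in\mathcal I}\delta_I(\prod_{i\in I}k_i)\det[A_I,q_I]$. By (14), $\mu^I$ is the last row of $[A_I,-b_I]^{-1}$. Cramer's rule therefore gives $\det[A_I,q_I]=\delta_I\sum_{i\in I}\mu_i^Iq_i$. □

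**Theorem 3.** *Let $\Pi$ be admissible and suppose, with the convention $0\cdot\infty=0$, that*

$$\nu\,(\beta-\alpha)\le\alpha.\tag{16}$$

*Then $L(r)$ is monotone for every objective $c$.*

*Proof.* If $\alpha=\beta$, Theorem 1 applies. So let $\alpha<\beta$, and use the notation (4). Define $\eta_i\in(0,s_i)$ by $\Pi(\eta_i)=e^{-\ell}\Pi(s_i)$, and put $q_i=s_i-\eta_i>0$. Since $\Pi$ is strictly increasing, there are $k_i>0$ with

$$u_i-w_i=\frac{r_2}{\Pi(\eta_i)}-\frac{r_2}{\Pi(t_i)}=k_i(t_i-\eta_i)=k_i[q_i-(s_i-t_i)].$$

By (13), Lemma 5 applies with $v=u-w$ and $d=x(r_1)-x(r_2)$, and $-b^\top v=L(r_2)-L(r_1)$. It suffices to show that $\sum_{i\in I}\mu_i^Iq_i\ge0$ for every $I\in\mathcal I$.

This is clear if $\nu=0$. If $\nu>0$, then (16) forces $0<\alpha<\beta<\infty$. By (3), $\ell/\beta\le\ln(s_i/\eta_i)\le\ell/\alpha$. Put $\gamma=(1-e^{-\ell/\beta})/\alpha$. Concavity of $1-e^{-z}$ gives

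$$\gamma\alpha\le q_i/s_i\le1-e^{-\ell/\alpha}\le\gamma\beta.$$

With $\nu_I=\nu_I(x(r_1))$, we conclude from (14) and (16) that

$$\sum_{i\in I}\mu_i^Iq_i\ge\gamma\,[\alpha(1+\nu_I)-\beta\nu_I]\ge0.\qquad\square$$

**Theorem 4.** *a) Let $\Pi\in C^1$ be admissible, with $\Pi'>0$ and $\sup_\xi\Pi(\xi)/\xi=\infty$. If* (16) *fails, then after multiplying the constraints by suitable positive numbers there is an objective $c$ with $L'(1)>0$.*

*b) If $\nu>0$, then, without any scaling of the constraints, there are an admissible $\Pi\in C^\infty$ with $\Pi'>0$ and an objective $c$ such that $L'(1)>0$.*

*Proof.* Both parts use the following construction. Let $\Pi\in C^1$ be admissible with $\Pi'>0$, and put $W(\xi)=\xi/\Pi(\xi)$. Given $\bar x\in K^0$ and positive $\xi_1,\dots,\xi_m$, multiply the $i$-th constraint by $\sigma_i=\xi_i/g_i(\bar x)$, and take $c=\sum_i\sigma_ia_i/\Pi(\xi_i)$. Then $x(1)=\bar x$. The Hessian of $T$ is positive definite, so $x(r)$ is $C^1$.

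We keep $A,b,g$ for the unscaled data. Then (13) holds with $u(r)$ replaced by the vector with entries $r\sigma_i/\Pi[\sigma_ig_i(x(r))]$. Let $v$ be the derivative of this vector at $r=1$, and let $d=x'(1)$. Differentiation gives

$$v=H(q-Ad),\qquad A^\top v=0,\qquad L'(1)=b^\top v,\tag{17}$$

where $H=\operatorname{diag}(k_i)$ and

$$k_i=\frac{W(\xi_i)E(\xi_i)}{g_i(\bar x)^2},\qquad q_i=\frac{g_i(\bar x)}{E(\xi_i)}.$$

a) Since (16) fails, there are $I\in\mathcal I$, $\bar x\in K^0$ and $\xi^+,\xi^->0$ such that

$$\nu_I(\bar x)\,[E(\xi^+)-E(\xi^-)]>E(\xi^-).$$

For $i\in I$ put $\xi_i=\xi^-$ if $\mu_i^I<0$, and $\xi_i=\xi^+$ otherwise. Then

$$\sum_{i\in I}\mu_i^Iq_i=\frac{1+\nu_I(\bar x)}{E(\xi^+)}-\frac{\nu_I(\bar x)}{E(\xi^-)}<0.\tag{18}$$

We choose the remaining $\xi_i$ so that the other terms of (15) are negligible. The positive function $V(\tau)=W(e^\tau)$ has infimum $0$. Let $\tau_\varepsilon$ minimize $V(\tau)+\varepsilon\sqrt{1+\tau^2}$. Then $|V'(\tau_\varepsilon)|\le\varepsilon$, and $V(\tau_\varepsilon)\to0$ as $\varepsilon\to0_+$. Since $W(e^\tau)E(e^\tau)=V(\tau)-V'(\tau)$, the choice $\xi_i=e^{\tau_\varepsilon}$ for $i\notin I$ gives

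$$k_i\to0,\qquad k_iq_i\to0\qquad(i\notin I).$$

Every other member of $\mathcal I$ contains such an index, so its term in (15) tends to zero. The term of $I$ is a negative constant by (18). Hence $L'(1)>0$ for small $\varepsilon$.

b) By Lemma 4 there is an infeasible basic solution $x_B$. Move from a point of $K^0$ towards $x_B$ until the boundary of $K^0$ is reached. Each $g_i$ vanishing at that boundary point is negative at $x_B$. So for $\bar x\in K^0$ close enough to it,

$$\sum_{i=1}^m\frac{g_i(x_B)}{g_i(\bar x)}<0.\tag{19}$$

After a small perturbation of $\bar x$ we may assume that $g_i(\bar x)=g_j(\bar x)$ only if $g_i\equiv g_j$. Put $\xi_i=g_i(\bar x)$, so that all $\sigma_i=1$. For $\varepsilon>0$ choose an admissible $\Pi\in C^\infty$ with $\Pi'>0$ such that

$$\Pi(\xi_i)=\xi_i,\qquad\Pi'(\xi_i)=\begin{cases}1&\text{if }g_i(x_B)=0,\\ \varepsilon&\text{otherwise.}\end{cases}$$

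Then $c$ does not depend on $\varepsilon$, and (17) gives $A^\top HAd=c$. The matrix $A^\top HA$ dominates the fixed positive definite matrix $\sum_{i\in B}a_ia_i^\top/\xi_i^2$. So $d$ stays bounded as $\varepsilon\to0$, and $v_i\to1/\xi_i$ whenever $g_i(x_B)\ne0$. Using $A^\top v=0$ and (19), we get

$$L'(1)=-g(x_B)^\top v\ \longrightarrow\ -\sum_{i=1}^m\frac{g_i(x_B)}{g_i(\bar x)}>0.\qquad\square$$

Lemma 4, Theorem 3 and Theorem 4b together give the following characterization.

**Corollary 3.** *Let $A$ have rank $n$ and $K^0\neq\emptyset$. Then $L(r)$ is monotone for every objective $c$ and every admissible $\Pi$ if and only if every basic solution of $Ax\ge b$ is feasible.*

**Remark 2.** Products of simplices, described without redundant constraints, have only feasible basic solutions. This covers the cases proved or announced in [8]. There are other examples, such as the pyramid $x_3\pm x_1\ge0$, $x_3\pm x_2\ge0$, $x_3\le1$.

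For the trapezoid $x_2\pm x_1\ge0$, $1\le x_2\le R$, where $R>1$, one finds $\nu=R-1$. With $\Pi(\xi)=\xi+\xi^2$, monotonicity for all objectives and scalings therefore holds exactly when $R\le2$. With $\Pi(\xi)=e^\xi-1$ it fails for every $R>1$. So four constraints, none of them redundant, already answer the question of [8].

**Remark 3.** The hypothesis $\sup\Pi(\xi)/\xi=\infty$ in Theorem 4a holds whenever $\Gamma$ is bounded above or bounded below. It cannot be omitted.

To see this, take $\Pi(\xi)=\xi\exp(\frac14\sin\ln\xi)$, so that $\alpha=\frac34$ and $\beta=\frac54$. Put $y_i=ru_i'/u_i$, $E_i=E(g_i)$ and $W_i=W(g_i)$, where primes denote derivatives in $r$ along the trajectory. Then $rg_i'=g_i(1-y_i)/E_i$, and $\sum_iu_i'g_i'=0$ by (13). Hence

$$-L'=\sum_iW_iy_i=\sum_iW_i\,\frac{y_i(y_i+E_i-1)}{E_i}.$$

Each fraction is at least $-1/48$. On a bounded feasible set some $g_i'\le0$, and the corresponding fraction is at least $1$. Since $e^{-1/4}\le W_i\le e^{1/4}$, we get $L'<0$ whenever $m\le30$. This applies to every scaling of the trapezoid with $R=3$, although (16) fails there.

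## 6. Monotonicity for Nonseparable Transformation Functions

We return to problem (1) and replace $T$ by $f(x)+r\Phi(g(x))$. Here $\Phi$ is $C^2$ on the open positive orthant, with negative partial derivatives and a positive definite Hessian. The multipliers are now $u(r)=-r\nabla\Phi(g(x(r)))$, and Lemma 1 holds with the same proof. With derivatives taken at $s>0$, put

$$\psi(s)=\frac{s^\top\nabla^2\Phi\,s}{-s^\top\nabla\Phi}-\frac{-s^\top\nabla\Phi}{\nabla\Phi^\top(\nabla^2\Phi)^{-1}\nabla\Phi}.$$

**Theorem 5.** *Along every differentiable trajectory of minimizers $x(r)$, defined on an open interval,*

$$L'(r)\le\tfrac14\,\psi[g(x(r))]\,F'(r).\tag{20}$$

*For every $s>0$ there is a linear program in one variable with $g(x(1))=s$, $F'(1)>0$, and equality in* (20) *at $r=1$. Consequently, $L$ is monotone along all such trajectories if and only if the direction of $\nabla\Phi$ is constant on each ray from the origin.*

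*Proof.* Fix $r$ and put $s=g(x(r))$. We use the inner product $\langle y,z\rangle=r\,y^\top\nabla^2\Phi(s)z$ and its norm. Let

$$p=-(\nabla^2\Phi)^{-1}\nabla\Phi,\qquad d=r\frac{d}{dr}g(x(r)).$$

For every $y$ we have $u^\top y=\langle p,y\rangle$ and $r(u')^\top y=\langle p-d,y\rangle$. Since $\nabla_xL=0$, it follows that

$$rF'=\langle p,d\rangle,\qquad rL'=\langle d-p,s\rangle.$$

Dividing $(u-w)^\top(s-t)\ge0$ from (5) by $(r_1-r_2)^2$ and passing to the limit gives $\langle p-d,d\rangle\ge0$.

Write $s=kp+s^\perp$ and $d=\tau p+d^\perp$, with $s^\perp$ and $d^\perp$ orthogonal to $p$. Then $k>0$ and $\psi(s)=\|s^\perp\|^2/(k\|p\|^2)$. The last inequality becomes $\|d^\perp\|^2\le\tau(1-\tau)\|p\|^2$, so $0\le\tau\le1$. Therefore

$$rL'\le-k(1-\tau)\|p\|^2+\sqrt{\tau(1-\tau)}\,\|p\|\,\|s^\perp\|\le\frac{\tau\|s^\perp\|^2}{4k}=\frac{\psi(s)}4\,rF'.\tag{21}$$

This proves (20).

Now let $s>0$ be given and take $r=1$. Choose $\tau\in(0,1]$ with $2k\sqrt{1-\tau}\,\|p\|=\sqrt\tau\,\|s^\perp\|$. Let $d^\perp$ be a nonnegative multiple of $s^\perp$ with norm $\sqrt{\tau(1-\tau)}\,\|p\|$, and put $d=\tau p+d^\perp$. Consider the program

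$$\text{Min}\,\{\langle p,d\rangle x\mid s+xd\ge0,\ x\in\mathbb R\}.$$

Its objective coefficient is $-d^\top\nabla\Phi(s)$, so the optimal set is nonempty and bounded, as noted in Section 5. We have $x(1)=0$. By the implicit function theorem the trajectory is $C^1$ near $r=1$, with $x'(1)=\langle p,d\rangle/\|d\|^2=1$. Thus equality holds throughout (21), and $F'(1)=\tau\|p\|^2>0$.

Finally, $\psi\ge0$, and $\psi\equiv0$ exactly when $\nabla^2\Phi(s)s$ is parallel to $\nabla\Phi(s)$ for all $s$. This says that the direction of $\nabla\Phi$ is constant along rays. □

**Remark 4.** The last condition holds for every homogeneous or logarithmically homogeneous $\Phi$ in our class, for example $\Phi(s)=1/(s_1\cdots s_m)$. For $\Phi(s)=\sum_i\Gamma(s_i)$, the number $\psi(s)$ is the arithmetic mean of the $E(s_i)$ minus their harmonic mean, both taken with weights $W(s_i)$. This explains why the constant of [12] appears in Theorem 1.
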